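# A Distributed Actor-Critic Algorithm That Tolerates Byzantine Agents, with an Exact Condition for Fixed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We strengthen the convergence theorem of Pennesi and Paschalidis for distributed actor-critic learning, using a modified actor that tolerates Byzantine agents. The honest agents face one finite average-reward problem satisfying the usual smoothness and recurrence conditions, and exchange only policy parameters. Each hears at most $f$ faulty agents at a time. The honest network must be $(f+1)$-robust over rounds, whose length may grow like a small multiple of the inverse actor stepsize. For suitable diminishing stepsizes and a TD(1) critic, the gradients and the disagreement of the honest agents then tend to zero with probability one. For TD(λ), their stepsize-weighted mean square is asymptotically $O((1-\lambda)^2)$. On fixed networks, robustness is also necessary for the TD(1) conclusion. On fixed, synchronous, robust networks with independent sampling we prove a finite-time bound that improves with the in-degree.**

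***Index Terms*—Actor-critic methods, Byzantine faults, resilient consensus, unbounded delays, convergence rates.**

## I. Introduction

Suppose that several agents explore the same *Markov Decision Process (MDP)*, each along its own trajectory, and try to settle on one good policy by talking to their neighbors. Some of them may be *Byzantine*. Such agents see everything that has happened, may collude, and may send any message to any neighbor.

For a single agent, the actor-critic algorithms of Konda and Tsitsiklis [2] tune a policy parameter $\theta$ so as to increase the average reward $\bar\alpha(\theta)$. Pennesi and Paschalidis [1] combined them with a consensus step. Their Theorem III.1 states that $\liminf_k\|\nabla\bar\alpha(\theta^i_k)\|$ is zero for a TD(1) critic, and small for a suitable TD(λ) critic. It assumes honest agents, strong connectivity, bounded delays and bounded intervals between messages.

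Our main contribution is a *Resilient Distributed Actor-Critic (RD-AC)* algorithm. It keeps the critic and the messages of [1]. Its actor discards extreme received values and averages its gradient samples over time. Under the assumptions of [1] on the MDP, we prove three results.

1. With TD(1), the honest agents agree asymptotically and their gradients tend to zero along the whole sequence. With TD(λ), the error is of order $1-\lambda$ in weighted root mean square (Theorem III.1). The honest network must be robust in the sense of [5], [6]. Delays may be of order $1/\beta_k$, where $\beta_k$ is the actor stepsize, and an adversary may choose them as it watches the agents.
2. On a fixed network, robustness is necessary and sufficient for RD-AC to guarantee agreement and stationarity (Theorem IV.1).
3. On a fixed synchronous robust network with $N$ agents, in-degrees at least $d\ge2f$, equal weights and independent sampling, the TD(1) mean square error over $K$ steps is $O(\sigma/\sqrt K)$ for large $K$ (Theorem IV.2). Here $\sigma^2=\big(\frac1{d+1}+\frac{f^2}{(d+1)^2}\big)\ln(2N)$.

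Unlike [1], we require the agents' actor stepsizes to be of the same order. All our guarantees concern stationarity, and not global optimality.

Resilient decentralized TD and actor-critic methods [9], [10] treat private rewards, which we do not, and guarantee convergence to a neighborhood. For a common objective, the closest results are the episodic policy gradient method of [11] and the stochastic gradient methods of [13], [14], which use all-to-all communication. On sparse undirected graphs, [15], [16] analyze synchronous stochastic gradient methods under spectral conditions. We know of no earlier result that gives exact convergence for a nonconvex problem with Markov samples under the graph condition that resilient consensus itself needs.

Without faults, [17] proves the rate $O(\ln^3K/\sqrt K)$ for a single-agent, single-loop actor-critic with nondegenerate compatible features. A speedup with shared memory and i.i.d. samples is shown in [18]. Time-varying row-stochastic weights are treated in [19] for linear recursions.

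The difficulty is that discarding values makes the consensus weights depend on the sampling noise, and such dependence can change the mean drift [20]. We borrow the remedy, averaging over time, from [12], [14]; see [21] for its use against data-dependent delays. The discarding rule is a variant of that in [5], and its linear representation follows [7]. We also use the virtual iterate of [3], the Poisson equation method [22], and a small-gain argument in the spirit of [23].

Sec. II collects facts about the MDP. Sec. III presents RD-AC and proves convergence, Sec. IV treats fixed networks, and Sec. V concludes.

*Notational Conventions:* Prime denotes transpose and $\|\cdot\|$ is the Euclidean norm. For a vector or matrix, $[\cdot]$ keeps the first $n$ rows. Positive constants $c_0,C_0$ depend only on the MDP, the policy class, and the numbers $\varrho,c_\beta,\nu,a_0$ introduced below. Constants $C$ may also depend on $\lambda$ and on a bound on the initial values. Their values change from line to line.

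## II. Preliminaries

The MDP has finite state and action spaces, transition law $p$ and reward $c$. The policies are $\mu_\theta(u|x)$, $\theta\in\mathbb R^n$, and $\psi_\theta=\nabla_\theta\ln\mu_\theta$. We write $\xi=(x,u)$. The transition matrices of $\xi$ and of $x$ under $\mu_\theta$ are $P_\theta$ and $P[\theta]$. The following is implied by Assumption A of [1].

**Assumption A**

(a) *$\mu_\theta(u|x)$ is positive and twice differentiable in $\theta$, and $\psi_\theta$ is bounded with a bounded derivative.*

(b) *Each $P_\theta$ is irreducible and aperiodic, with stationary law $\eta_\theta$.*

(c) *There are a state $x^*$, an integer $I$ and $\epsilon_0>0$ with $\sum_{k=1}^I(P[\theta]^k)_{xx^*}\ge\epsilon_0$ for all $x,\theta$.*

We often drop the subscript $\theta$, and we write $\langle w\rangle=\sum_\xi\eta_\theta(\xi)w(\xi)$. Thus $\bar\alpha=\langle c\rangle$. We use the following result of [4].

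**Theorem II.1 (Policy Gradient)** *If $(\mathrm{Id}-P)Q=c-\bar\alpha$, then $\nabla\bar\alpha=\langle\psi Q\rangle$.*

As in [1], the critic's features are $\phi_\theta=(\psi_\theta,1\{x\ne x^*\})$. Put $\ell(x)=\lambda$ for TD(λ) with $0<\lambda<1$, and $\ell(x)=1\{x\ne x^*\}$ for TD(1). In formulas, TD(1) corresponds to $\lambda=1$. Let $\Lambda$ be multiplication by $\ell$, let $R=\sum_{j\ge0}(P\Lambda)^j$, and define
$$H=\langle\psi\phi'\rangle,\quad G=\langle\phi\,R(\mathrm{Id}-P)\phi'\rangle,\quad b=\langle\phi\,R(c-\bar\alpha)\rangle,\quad \bar Z=\langle\phi\,R1\rangle .$$
We call the features *nondegenerate* if their covariance matrix under $\eta_\theta$ is at least $a_0\mathrm{Id}$ for some $a_0>0$ and all $\theta$. The critic analysis in [2] uses a condition of this kind. Only one of our two variants needs it.

**Lemma II.2** *Under Assumption A:*

(a) *$R$, $\eta$ and $\nabla\bar\alpha$ are bounded and Lipschitz in $\theta$. So is a linear operator $w\mapsto\hat w$ satisfying $(\mathrm{Id}-P)\hat w=w-\langle w\rangle$.*

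(b) *$\|[G]-H\|+\|[b]-\nabla\bar\alpha\|\le C_0(1-\lambda)$.*

(c) *If the features are nondegenerate, there is $\lambda_0<1$ such that for $\lambda\in[\lambda_0,1]$ we have $r'Gr\ge a_0\|r\|^2/2$ for all $r$. Moreover, $\bar r=G^{-1}b$ is Lipschitz in $\theta$, $\|\bar r\|\le C_0$, and $\|H\bar r-\nabla\bar\alpha\|\le C_0(1-\lambda)$.*

*Proof:* Let $R_1$ be $R$ in the TD(1) case. From any $\xi$, the chain reaches $x^*$ within $I+1$ steps with probability at least $\epsilon_0/I$. Hence $R_1$ is bounded, and it is Lipschitz by the resolvent identity. The same holds for $R=(\mathrm{Id}-\lambda P)^{-1}$.

Write $\mu^*w=\sum_u\mu_\theta(u|x^*)w(x^*,u)$. Then
$$R_1w=w+PR_1w-p(x^*|\cdot)\,\mu^*R_1w .$$
Taking stationary means for $w$ and for the constant $1$ gives $\langle w\rangle=\mu^*R_1w/\mu^*R_11$. The denominator is at least one, so $\eta$ is Lipschitz. The same identities show that $\hat w=R_1(w-\langle w\rangle)$ solves the Poisson equation. Theorem II.1 with $Q=\hat c$ completes (a).

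For TD(1), $\mu^*\phi=0$ gives $P\phi=P\Lambda\phi$. Thus $G=\langle\phi\phi'\rangle$ and $b=\langle\phi Q\rangle$.

For $\lambda<1$ we have $R(\mathrm{Id}-P)=\mathrm{Id}-\Pi$, where $\Pi=(1-\lambda)RP$ is a stochastic matrix. Also
$$\Pi w-\langle w\rangle=(1-\lambda)P(\mathrm{Id}-\Pi)\hat w .$$
Hence $G$ and $b$ are within $C_0(1-\lambda)$ of $\mathrm{Cov}(\phi)$ and $\mathrm{Cov}(\phi,Q)$. Since $\langle\psi\rangle=0$, (b) follows in both cases. So does (c), because $[G]\bar r=[b]$. ∎

## III. The Resilient Distributed Actor-Critic (RD-AC) Method

There are $N$ agents, of which a fixed but unknown subset is faulty. Superscripts refer to honest agents, and initial values are deterministic.

The honest agents' state-action pairs and iterates are adapted to a filtration $\mathcal F_k$. Given $\mathcal F_k$, the pair $\xi^i_{k+1}=(X^i_{k+1},U^i_{k+1})$ has law $P_{\theta^i_k}(\xi^i_k,\cdot)$. No other independence is assumed in this section. Faulty messages, links, weights and delays may all depend on the whole history.

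### A. Critic update

Each honest agent runs the critic of [1]. Omitting the agent's index,
$$\begin{aligned}
\delta_k(r)&=c(\xi_k)-\alpha_k+r'\big(\phi_{\theta_k}(\xi_{k+1})-\phi_{\theta_k}(\xi_k)\big),\\
\alpha_{k+1}&=\alpha_k+\gamma_k(c(\xi_{k+1})-\alpha_k),\\
r_{k+1}&=r_k+\gamma_k\delta_k(r_k)Z_k,\\
Z_{k+1}&=\ell(X_{k+1})Z_k+\phi_{\theta_k}(\xi_{k+1}).
\end{aligned}\tag{1}$$

### B. Actor update

Fix $\varrho>0$ and $\kappa\in\{0,1\}$. Let $\Gamma(r)=\min\{1,\varrho/\|r\|\}$ and $\hat r_k=\Gamma(r_k)r_k$. The agent computes
$$\begin{aligned}
Y_k&=\psi_{\theta_k}(\xi_{k+1})\phi_{\theta_k}(\xi_{k+1})'\hat r_k+\kappa\,\delta_k(\hat r_k)[Z_k],\\
g_{k+1}&=g_k+\gamma_k(Y_k-g_k),\\
v_k&=\mathsf N(g_k),\qquad \mathsf N(g)=g/\sqrt{1+\|g\|^2}.
\end{aligned}\tag{2}$$
For $\kappa=0$, $Y_k$ is the gradient sample of [1]. For $\kappa=1$ we add an actor trace term as in [24]. The critic then acts as a control variate, and its convergence is not needed.

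At time $k$, agent $i$ uses one message from each member of a possibly empty set $\mathcal N^i_k$ of other agents. An honest sender $j$ supplies $\theta^j_t$ for some time stamp $t\le k$.

The agent treats each coordinate separately. Let $z$ be its own value and $z_j$ the received ones. Among the values above $z$ it discards the $f$ largest, or all of them if there are fewer. It does the same with the smallest values below $z$. It then forms
$$T=z+\sum_{j\text{ kept}}a^{ij}(z_j-z).\tag{3}$$
The weights may vary with time and coordinate. For a constant $a\in(0,1/2]$ they satisfy $a^{ij}\ge a$ for $j\in\mathcal N^i_k$, and $1-\sum_{j\in\mathcal N^i_k}a^{ij}\ge a$. With $T^i_k$ the resulting vector,
$$\theta^i_{k+1}=T^i_k+\beta^i_kv^i_k.\tag{4}$$
For $f=0$, (3) is the consensus step of [1].

### C. Convergence

**Assumption B** *There is a constant $B$ such that, with probability one, time splits into finite, possibly random, intervals called rounds, with the following properties.*

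(a) *Each $\mathcal N^i_k$ contains at most $f$ faulty agents.*

(b) *An honest message used in a round was sent in that round or the previous one. Each honest agent has $\mathcal N^i_k\neq\emptyset$ at most $B$ times per round.*

(c) *For each round and each pair of disjoint nonempty sets of honest agents, some member $i$ of one of the sets has, at some time $k$ of the round, at least $f+1$ honest agents from outside its set in $\mathcal N^i_k$.*

Part (c) is the $(f+1)$-robustness of [5], imposed on the honest agents over a round (compare [8]). The lengths of the rounds need not be bounded.

**Assumption C** *The stepsizes are deterministic, positive and nonincreasing, and $\gamma^i_k\le1$. With $\beta_k=\max_i\beta^i_k$, we have $\sum_k\beta_k=\infty$ and $\beta^i_k\ge c_\beta\beta_k$ for some $c_\beta>0$.*

Our error measure is
$$\Delta_k=\max_i\|\nabla\bar\alpha(\theta^i_k)\|^2+\max_{i,j}\|\theta^i_k-\theta^j_k\|^2 .$$
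We control the speed of the actor by the conditions
$$\beta_k\le h\min_i\gamma^i_k,\qquad \sum_{k\in\text{round}}\beta_k\le h'.\tag{5}$$

**Theorem III.1 (Resilient Distributed Actor-Critic)** *Let Assumptions A–C hold. Suppose either that $\kappa=1$, or that $\kappa=0$, the features are nondegenerate and $\lambda\ge\lambda_0$. There are $h,h'>0$, independent of the behavior of the faulty agents, for which the following hold.*

*If $\sum_k(\gamma^i_k)^2<\infty$ for all $i$, and (5) holds w.p.1 for all sufficiently late steps and rounds, then w.p.1:*

(a) *in the TD(1) case, $\Delta_k\to0$, $\sum_k\beta_k\Delta_k<\infty$, and the rewards $\bar\alpha(\theta^i_k)$ converge to a common limit;*

(b) *in the TD(λ) case,*
$$\limsup_{K\to\infty}\frac{\sum_{k<K}\beta_k\Delta_k}{\sum_{k<K}\beta_k}\le C_0(1-\lambda)^2 .$$

*Without any summability condition:*

(c) *if $\kappa=1$ and (5) holds w.p.1 from time zero, then for every $K$,*
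$$\sum_{k<K}\beta_k\mathbf E\Delta_k\le C\Big(1+\sum_i\sum_{k<K}(\gamma^i_k)^2\Big)+C_0(1-\lambda)^2\sum_{k<K}\beta_k .$$

The network assumption of [1] implies Assumption B with $f=0$ and rounds of fixed length. For actor stepsizes of the same order, its stepsize assumption then gives (5) eventually, whatever $h,h'$ are. So (a) and (b) imply both conclusions of [1] for RD-AC.

The theorem also allows $\gamma^i_k=1/(k+1)$ and $\beta^i_k=h\gamma^i_k$, with delays up to a small multiple of $k$. In (c), the choice $\gamma^i_k=K^{-1/2}$, $\beta^i_k=hK^{-1/2}$ gives mean square error $O(K^{-1/2})$ for TD(1), with rounds of length of order $\sqrt K$. Our value of $h'$ may be exponentially small in $N$.

The proof uses three lemmas. Call $\theta^j_t$ *live* at time $k$ if $t\le k$ and $t$ is no earlier than the minimum of $k$ and all honest time stamps used from time $k$ on. The *live box* is the smallest product of intervals containing the live vectors. Let $S_k$ be its longest side.

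**Lemma III.2 (Agreement)** *Under Assumption B there are $n_*$ and $\nu>0$, depending only on $N,a,B$, such that the following holds for (3)–(4) with arbitrary directions $v^i_k$. There are points $y_k$ in the live boxes and nonnegative diagonal matrices $\Phi^i_k$ with*
$$y_{k+1}=y_k+\sum_i\beta^i_k\Phi^i_kv^i_k,\qquad \nu\,\mathrm{Id}\le\sum_i\Phi^i_k\le\mathrm{Id}.\tag{6}$$
*For $s\le t$ let $U=\sum_{s\le k<t}\beta_k\max_i\|v^i_k\|$. In each coordinate, the live box at $t$ lies within $U$ of the live box at $s$. If $[s,t)$ contains $n_*$ whole rounds, then*
$$S_t\le S_s/2+2U.\tag{7}$$
*Without delays one can take $\nu=1$.*

*Proof:* Consider one application of (3). Let $z^-,z^+$ be the extreme honest values involved, including $z$. A kept value above $z^+$ would require $f+1$ faulty senders, and likewise below $z^-$. So all kept values lie in $[z^-,z^+]$.

Suppose $T\ge(z^-+z^+)/2$; the other case is symmetric. Let $\mathcal K$ consist of $i$ and the honest senders not discarded from below. Then $z^+-T\ge a(z^+-z_j)$ for every $j\in\mathcal K$. For $i$ and for kept senders this follows from (3), and for the others it follows from $z_j>z$. With $\bar z$ the mean over $\mathcal K$, we get
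$$z^+-T\ge a(z^+-\bar z),\qquad T-z^-\ge a(\bar z-z^-).$$
Hence $T=a\bar z+(1-a)\tilde z$ for some $\tilde z\in[z^-,z^+]$. So $T$ is a convex combination of honest values. It puts weight at least $a_1=a/N$ on $z$ and on all but at most $f$ honest senders.

Fix these weights along the sample path, and consider the linear recursion they define, with no gradient term. Its live intervals are nested. Normalize a solution so that its live values lie in $[0,1]$ at the start of round $m$, and put $\omega=a_1^{3B}$. At the start of round $m+2t$ define
$$\mathcal R_t=\{i:z^i\ge\omega^t/2\},\qquad\mathcal L_t=\{i:1-z^i\ge\omega^t/2\}.$$
These sets cover the honest agents. They are nondecreasing in $t$, by B(b) and the bound on self-weights.

If neither contains all honest agents, apply B(c) to their complements in round $m+2t+1$. Then, say, some $i\notin\mathcal R_t$ hears $f+1$ members of $\mathcal R_t$. Their messages are at least $a_1^{2B}\omega^t/2$, and one of them has weight at least $a_1$. Hence $i\in\mathcal R_{t+1}$.

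So one of the sets contains all honest agents by $t=N$. One round later, the live interval has length at most $1-\omega^{N+1}/2$. A fixed number $n_*$ of rounds therefore halves it, and every solution converges to a common value.

Let $y_k$ be the limit of the solution started from the actual live values at time $k$. In each coordinate, let $\Phi^i_k$ be the limit of the solution started at time $k+1$ with $z^i_{k+1}=1$ and all other live values zero. Linearity gives the recursion in (6).

The sum $\sum_i\Phi^i_k$ corresponds to setting all current values to one. These values stay at least $\nu=a_1^{2B}$ until the older ones cease to be live, which gives the bounds in (6). Without delays there are no older ones.

Finally, in each coordinate, the actual values differ by at most $U$ from the solution started at $s$. This gives the remaining claims. ∎

The matrices $\Phi^i_k$ depend on the future, so we will use (6) only pathwise.

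*Epochs and blocks.* Take $h\le1$ and $h'=h/(n_*+1)$. Fix a deterministic $s_0$ beyond which the first inequality in (5) holds. Cut $[s_0,\infty)$ greedily into *epochs* $[s_p,s_{p+1})$ on which $\sum\beta_k\in[h,2h]$. For each agent, cut each epoch into *blocks* on which $\sum\gamma^i_k\in[1,3]$. Both partitions are deterministic.

Suppose all rounds ending after $s_0$ satisfy (5). Then every epoch contains $n_*$ whole rounds. Since $\|v^i_k\|\le1$, Lemma III.2 gives $S_k\le S_{s_0}+12h$ for $k\ge s_0$, and $\limsup_kS_k\le12h$.

We work on the event that, in addition, $S_k\le S_0+13$ for all $k\ge s_0$. Its probability tends to one as $s_0\to\infty$. In part (c) we take $s_0=0$, and it has probability one. On this event,
$$\|\theta^i_{k+1}-\theta^i_k\|\le J:=\sqrt n(S_0+13)+1,\qquad k\ge s_0.\tag{8}$$
For moment estimates we may assume (8) on all paths. Indeed, we can freeze all policy parameters just before its first violation and let the chains continue. This changes nothing on the event.

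Label some honest agent 1, and put
$$\vartheta_p=\theta^1_{s_p},\qquad U_p=\sum_{s_p\le k<s_{p+1}}\beta_k\max_i\|v^i_k\|,\qquad\Omega_p=\sqrt n\,(S_{s_p}+U_p).$$
For $s_p\le k\le s_{p+1}$, both $\theta^i_k$ and $y_k$ are within $\Omega_p$ of $\vartheta_p$.

In the next two lemmas we fix an agent. Let $\tau_0=1$ and $\tau_{k+1}=\ell(X_{k+1})\tau_k+1$, so that $\|Z_k\|\le C\tau_k$. A constant $C'$ may also depend on $s_0$.

**Lemma III.3 (Averaging)** *Let the scalar $\chi_\theta(\xi,\xi')$ and the vector $\upsilon_\theta(\xi)$ be bounded and Lipschitz in $\theta$. Put $\bar\chi(\xi)=\sum_{\xi'}P(\xi,\xi')\chi(\xi,\xi')$ and*
$$F_k=Z_k\chi_{\theta_k}(\xi_k,\xi_{k+1})+\upsilon_{\theta_k}(\xi_{k+1}),\qquad\bar F=\langle\phi R\bar\chi+\upsilon\rangle .$$
*Let $\zeta_k$ be adapted scalars with $|\zeta_k|\le C$ and $|\zeta_{k+1}-\zeta_k|\le C\gamma_k\tau_k$. For each block $[s,s')$ of epoch $p$ there is a random $\varepsilon\ge0$ with $(\mathbf E\varepsilon^4)^{1/2}\le C'\sum_{s\le k<s'}\gamma_k^2$ such that*
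$$\sum_{s\le k<s'}\gamma_k\tau_k^2\le C+\varepsilon,\qquad\max_{s\le t\le s'}\Big\|\sum_{s\le k<t}\gamma_k\zeta_k\big(F_k-\bar F(\vartheta_p)\big)\Big\|\le C(\Omega_p+\varepsilon).$$

*Proof:* All sums are within the block. For $\lambda<1$, $\tau_k$ is bounded, and we set $\varepsilon_1=0$.

For TD(1), (8) and the bound on $\psi$ give $P_{\theta_t}\ge e^{-C}P_{\theta_k}$ entrywise for $s_0\le k\le t\le k+I$. Hence, given $\mathcal F_k$, the time to the next visit to $x^*$ has a uniform geometric tail. Each moment of $\tau_k$ is therefore at most $C'$.

Let $B_k\le C\tau_k^2$ be the conditional mean, given $\mathcal F_k$, of the sum of $\tau_t^2$ from $t=k$ until just before that visit. Since $\tau$ equals one at a visit,
$$\tau_k^2\le B_k-\mathbf E[B_{k+1}|\mathcal F_k]+C .$$
As $\gamma_k$ is nonincreasing, this gives $\sum\gamma_k\tau_k^2\le C+\varepsilon_1$, where
$$\varepsilon_1=\gamma_sB_s+\Big|\sum\gamma_k\big(B_{k+1}-\mathbf E[B_{k+1}|\mathcal F_k]\big)\Big| .$$

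Now, at the parameter $\vartheta_p$, let $w_1=R\bar\chi$, and let $w_2$ be the solution from Lemma II.2(a) of
$$(\mathrm{Id}-P)w_2=P(\phi w_1+\upsilon)-\bar F .$$
Put $W_k=Z_kw_1(\xi_k)+w_2(\xi_k)$. If $\theta_k$ were equal to $\vartheta_p$, we would have
$$\mathbf E[F_k+W_{k+1}|\mathcal F_k]=Z_k(\bar\chi+P\Lambda w_1)(\xi_k)+P(\upsilon+\phi w_1+w_2)(\xi_k)=W_k+\bar F .$$
For the actual $\theta_k$ the error is at most $C\min\{\Omega_p,1\}\tau_k$. Thus
$$F_k-\bar F=W_k-W_{k+1}+M_{k+1}+O(\min\{\Omega_p,1\}\tau_k),$$
where $M_{k+1}$ is $F_k+W_{k+1}$ minus its conditional mean, and $\|M_{k+1}\|\le C\tau_k$.

Multiply by $\gamma_k\zeta_k$ and sum by parts. This gives
$$\sum_{k<t}\gamma_k\zeta_k(F_k-\bar F)=\sum_{k<t}\gamma_k\zeta_kM_{k+1}+O\big(\Omega_p+\min\{\varepsilon_1,\varepsilon_1^2\}+\varepsilon_2\big),\tag{9}$$
where
$$\varepsilon_2=\max_k\gamma_k\tau_k+\sum(\gamma_k-\gamma_{k+1})\tau_k+\sum\gamma_k^2\tau_k^2 .$$

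Let $\varepsilon$ be $\varepsilon_1+\varepsilon_2$ plus the largest norm of the martingale in (9). By the Burkholder and Minkowski inequalities, each of these three terms has $L^4$ norm at most $C'(\sum\gamma_k^2)^{1/2}$. For $\varepsilon_2$ we use $\max\gamma_k\tau_k\le(\sum\gamma_k^2\tau_k^2)^{1/2}$ and $\sum\gamma_k^2\le3\gamma_s$. ∎

Let $\varepsilon(p)$ be the largest such $\varepsilon$ over the agents, the blocks of epoch $p$, and the finitely many choices of $(\chi,\upsilon,\zeta)$ used below. Then
$$\mathbf E\,\varepsilon(p)^2\le C'\sum_i\sum_{s_p\le k<s_{p+1}}(\gamma^i_k)^2.\tag{10}$$
Put $\bar g=\nabla\bar\alpha$ if $\kappa=1$, and $\bar g=\Gamma(\bar r)\nabla\bar\alpha$ if $\kappa=0$. For a sequence $x$ indexed by epochs, write $(q*x)_p=\sum_{j\le p}q^{p-j}x_j$.

**Lemma III.4 (Tracking)** *In either case of Theorem III.1 there is $q\in(0,1)$, independent of $h$, such that for $s_p\le k\le s_{p+1}$,*
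$$\|g_k-\bar g(\vartheta_p)\|\le C_0(1-\lambda)+CE_0q^p+C\big(q*(\Omega+\varepsilon)\big)_p,\tag{11}$$
*where $E_0=1+\max_i(\|g^i_{s_0}\|+(1-\kappa)\|r^i_{s_0}\|)$. For $\kappa=0$ we require that all $\Omega_j$, $\varepsilon(j)$ and $\gamma_k$, $k\ge s_0$, be below a small constant independent of $h$.*

*Proof:* We use an elementary estimate. Suppose that on a block
$$x_{k+1}=(\mathrm{Id}-\gamma_kA)x_k+\gamma_ke_k,\qquad\|\mathrm{Id}-\gamma_kA\|\le1-\rho\gamma_k,$$
and that the partial sums of $\gamma_ke_k$ have norm at most $D$. Subtracting these partial sums from $x_k$ and iterating gives
$$\|x_t\|\le\exp\Big(-\rho\sum_{s\le k<t}\gamma_k\Big)\|x_s\|+(1+\|A\|/\rho)D.\tag{12}$$
So each block contracts the error by a fixed factor and adds at most $CD$. Moving the reference point from $\vartheta_p$ to $\vartheta_{p+1}$ adds at most $C\Omega_p$. Iteration yields a geometric convolution over epochs. A composition of such convolutions is dominated by a constant times one with a larger $q<1$.

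First apply this to $\alpha_k-\bar\alpha(\vartheta_p)$, with $A=1$ and Lemma III.3 for the reward. This error is bounded by the last two terms of (11).

Let $\kappa=1$. We have
$$\|r_{k+1}-r_k\|\le C\gamma_k\tau_k(1+\|r_k\|),\qquad\|\hat r_{k+1}-\hat r_k\|\le\frac{2\varrho\|r_{k+1}-r_k\|}{\max\{\varrho,\|r_k\|\}} .$$
So $1$, $\alpha_k$ and the components of $\hat r_k$ are admissible choices of $\zeta_k$, and $Y_k$ is a finite sum of terms $[F_k]\zeta_k$. Replacing each $F_k$ by $\bar F(\vartheta_p)$ turns $Y_k$ into
$$(H-[G])\hat r_k+[b]+(\bar\alpha-\alpha_k)[\bar Z].\tag{13}$$
By Lemma II.2(b), the sum of the first two terms differs from $\nabla\bar\alpha(\vartheta_p)$ by at most $C_0(1-\lambda)$. The recursion for $g$ forms convex combinations, so this difference contributes at most $C_0(1-\lambda)$ to $g_k$. Subtract that contribution and apply (12) with $A=\mathrm{Id}$. This proves (11).

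Let $\kappa=0$, and write $\bar r=\bar r(\vartheta_p)$. On each block $\sum\gamma_k\tau_k\le C$. By Gronwall's inequality, the size and total variation of $r_k$ on the block are at most $C(1+\|r_s\|)$. Lemma III.3 and summation by parts now give
$$\delta_k(r_k)Z_k=-G(r_k-\bar r)+e_k,$$
where the partial sums of $\gamma_ke_k$ are at most
$$C(\Omega_p+\varepsilon(p))(1+\|r_s-\bar r\|)+C\max_k|\alpha_k-\bar\alpha(\vartheta_p)| .$$
For small $\gamma_k$, (12) applies with $A=G$ and $\rho=a_0/4$. By the smallness hypothesis, the resulting factor $e^{-\rho}+C(\Omega_p+\varepsilon(p))$ is uniformly below one. Hence $\|r_k-\bar r\|$ is bounded by the last two terms of (11).

Finally,
$$Y_k=\psi_{\theta_k}(\xi_{k+1})\phi_{\theta_k}(\xi_{k+1})'\,\Gamma(\bar r)\bar r+O(\|r_k-\bar r\|).$$
By Lemma III.3 the first term averages to $\Gamma(\bar r)H\bar r$. By Lemma II.2(c) this is within $C_0(1-\lambda)$ of $\bar g(\vartheta_p)$. We conclude as for $\kappa=1$. ∎

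*Proof of Theorem III.1:* In parts (a) and (b), (10) gives $\sum_p\varepsilon(p)^2<\infty$ w.p.1. Also $\limsup_p\Omega_p\le14\sqrt n\,h$. For small $h$, the extra hypothesis of Lemma III.4 therefore holds from some epoch on. That lemma and the argument below are pathwise, so in these parts we may number that epoch zero.

Define
$$V_p=\|\nabla\bar\alpha(y_{s_p})\|,\qquad e_p=\max_{i,\ s_p\le k<s_{p+1}}\big\|v^i_k-\mathsf N(\bar g(y_{s_p}))\big\| .$$
Let $|\cdot|$ be the Euclidean norm of a sequence over the first $L$ epochs. The map $\mathsf N$ is 1-Lipschitz and $\bar g$ is Lipschitz, so (11) and Young's convolution inequality give
$$|e|\le C(E_0+|\varepsilon|+|\Omega|)+C_0(1-\lambda)\sqrt L.\tag{14}$$

We have $\mathsf N(\bar g(y_{s_p}))=m_p\nabla\bar\alpha(y_{s_p})$ with $c_0\le m_p\le1$. Hence $U_p\le2h(V_p+e_p)$, and (7) gives
$$|\Omega|\le C_0(S_{s_0}+h|V|+h|e|).\tag{15}$$

By (6), $y_{s_{p+1}}-y_{s_p}$ is within $2\sqrt n\,he_p$ of $m_pD_p\nabla\bar\alpha(y_{s_p})$. Here $D_p$ is diagonal with entries in $[\nu c_\beta h,2h]$. Since $\nabla\bar\alpha$ is Lipschitz, for small $h$ we get
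$$\begin{aligned}\bar\alpha(y_{s_{p+1}})-\bar\alpha(y_{s_p})&\ge c_0hV_p^2-C_0hV_pe_p-C_0h^2(V_p^2+e_p^2)\\&\ge h(c_0V_p^2-C_0e_p^2).\end{aligned}\tag{16}$$
As $\bar\alpha$ is bounded, summing gives $|V|\le C_0(h^{-1/2}+|e|)$.

Substitute this into (15), and the result into (14). The coefficient of $|e|$ on the right is $Ch$, and we fix $h$ so that it is at most $1/2$. Then
$$|e|^2+|V|^2+|\Omega|^2\le C\big(h^{-1}+E_0^2+S_{s_0}^2+|\varepsilon|^2\big)+C_0(1-\lambda)^2L.\tag{17}$$

Throughout epoch $p$ we have $\Delta_k\le C_0(V_p^2+\Omega_p^2)$. For TD(1), the right side of (17) stays bounded as $L\to\infty$. Thus $\Delta_k\to0$ and $\sum\beta_k\Delta_k<\infty$. By (16), the bounded sequence $\bar\alpha(y_{s_p})$ has summable decreases, so it converges. Since $\Omega_p\to0$, (a) follows.

For (b) and (c), let $L$ be the number of epochs completed by time $K$, so that $hL\le\sum_{k<K}\beta_k$. The incomplete epoch contributes at most $C$ to $\sum\beta_k\Delta_k$. Multiplying (17) by $2h$ gives (b). Taking expectations and using (10) gives (c). ∎

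## IV. Fixed Networks with Faulty Agents

We now fix a directed graph. At every step, each honest agent uses undelayed messages from all its $d_i$ in-neighbors, at most $f$ of which are faulty. We take $\kappa=1$.

Call the network *robust* if B(c) holds with rounds of one step. Requiring this for every set of at most $f$ faulty agents gives the condition that [6] shows to be necessary and sufficient for iterative Byzantine consensus. For the complete graph it reads $N\ge3f+1$.

### A. The exact network condition

**Theorem IV.1** *Use TD(1), and stepsizes satisfying Assumption C, $\sum_k(\gamma^i_k)^2<\infty$ and $\beta_k/\gamma^i_k\to0$. The network is robust if and only if $\Delta_k\to0$ w.p.1 for every problem satisfying Assumption A, all initial values and every behavior of the faulty agents.*

*Proof:* Theorem III.1(a) gives convergence on robust networks. For the converse we adapt the argument of [5], [6]. If the network is not robust, there are disjoint nonempty honest sets $\mathcal L,\mathcal R$ whose members each have at most $f$ honest in-neighbors outside their own set.

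Take one state, actions $u\in\{0,1\}$, reward $u$, and $\mu_\theta(1)=(2+\cos\theta)/4$. Start $\mathcal L$ at $\theta=0$ and $\mathcal R$ at $\theta=\pi$, with $g_0=0$ and $Z_0=0$. Let the faulty agents send $0$ to $\mathcal L$ and $\pi$ to $\mathcal R$.

At both points $\psi_\theta=0$. By induction, a member of either set has $g_k=0$ and receives at most $f$ values different from its own, all of which it discards. So $\mathcal L$ keeps the best policy of the class and $\mathcal R$ the worst, and $\Delta_k\ge\pi^2$ for all $k$. ∎

### B. The gain from parallel exploration

**Theorem IV.2 (Speedup)** *Let Assumption A hold and let the network be robust. Suppose $d_i\ge d\ge2f$ and $a^{ij}=1/(d_i+1)$ for all honest $i$. Suppose the honest agents' transitions are conditionally independent given $\mathcal F_k$. Put*
$$\sigma^2=\Big(\frac1{d+1}+\frac{f^2}{(d+1)^2}\Big)\ln(2N).$$
*There are $h,C,C_0$, independent of $N$, $f$ and the graph, and a threshold $K_0$ that may depend on them, such that for $K\ge K_0$ the constant stepsizes $\gamma=1/(\sigma\sqrt K)$ and $\beta=h\gamma$ give*
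$$\frac1K\sum_{k<K}\mathbf E\Delta_k\le\frac{C\sigma}{\sqrt K}+C_0(1-\lambda)^2 .$$

On the complete graph, $\sigma^2$ is of order $1/N+f^2/N^2$ up to the logarithm. This is the dependence obtained in [25] for stochastic gradient descent with a trusted server.

*Proof:* We repeat the proof of Theorem III.1(c) with a smaller noise term. Here $\nu=c_\beta=1$, so the constants do not depend on the network. For large $K$, (5) holds and each epoch is one block of $\lceil1/\gamma\rceil$ steps. The symbol $O_N$ allows dependence on $N$.

*Step 1: effective directions.* Let $\mathrm{Top}_f$ be the sum of the $f$ largest entries of a vector. It is $f$-Lipschitz in the maximum norm. Rule (3) now reads
$$T=z+\frac{\sum_j(z_j-z)-\mathrm{Top}_f\big((z_j-z)^+\big)+\mathrm{Top}_f\big((z-z_j)^+\big)}{d_i+1}.$$

Put $\tilde\theta^i_k=\theta^i_k-\beta v^i_{k-1}$, with $v^i_{-1}=0$. Let $\tilde T^i_k$ be the result of applying (3) to the $\tilde\theta^j_k$ and to the faulty messages minus $\beta v^i_{k-1}$. Define $\tilde v^i_k$ by
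$$\tilde\theta^i_{k+1}=T^i_k=\tilde T^i_k+\beta\tilde v^i_k .$$
Let $\mathcal J_i$ consist of $i$ and its honest in-neighbors, so that $|\mathcal J_i|\ge(d+1)/2$. The formula for $T$ gives
$$\Big\|\tilde v^i_k-\frac1{|\mathcal J_i|}\sum_{j\in\mathcal J_i}v^j_{k-1}\Big\|\le\frac{3\sqrt n\,f}{d+1}\max_{j,j'}\|v^j_{k-1}-v^{j'}_{k-1}\|.\tag{18}$$

In particular $\|\tilde v^i_k\|\le C_0$. Lemma III.2 applies to $\tilde\theta$ and $\tilde v$, and (8) holds with a larger constant. Define $S,y,U,\Omega,e$ from these variables. Add $2\beta$ to $\Omega_p$, so that it still bounds $\|\theta^i_k-\vartheta_p\|$.

*Step 2: tracking for averages.* The stepsize and the reference point $\vartheta_p$ are common to all agents. We may therefore average (9), (13) and the recursions for $\alpha$ and $g$ over a fixed honest set $\mathcal J$.

This proves (11) for the averaged $g$, with $\varepsilon(p)$ replaced by $M^{\mathcal J}_p+\varepsilon'(p)$. Here $M^{\mathcal J}_p$ is the largest norm reached in epoch $p$ by the averaged martingales of (9). The term $\varepsilon'(p)$ is the maximum over agents of $\varepsilon_1^2+\varepsilon_2$. Over one epoch,
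$$\mathbf E\max_k\tau_k^2\le\Big(\sum_k\mathbf E\tau_k^4\Big)^{1/2}\le C\gamma^{-1/2},$$
so $\mathbf E\,\varepsilon'(p)^2=O_N(\gamma^{3/2})$.

The map $\mathsf N$ has bounded first and second derivatives. Hence the error of the averaged $v$ is at most that of the averaged $g$ plus $C_0\min\{x,x^2\}$, where $x$ is the largest individual error in (11). Use $\min\{x,x^2\}\le2x_1+4x_2^2$ for $x\le x_1+x_2$, taking $x_2=C(q*\varepsilon)_p$ and $x_1$ equal to the rest of (11).

Together with (18), this proves (14) with $\varepsilon$ replaced by
$$\tilde\varepsilon(p)=\max_iM_p^{\mathcal J_i}+\frac f{d+1}\max_iM_p^{\{i\}}+\varepsilon'(p)+(q*\varepsilon)_p^2 .$$
The one-step lag in (18) changes only $C$, because the convolution includes the preceding epoch. The last term has second moment $O_N(\gamma^2)$ by Lemma III.3.

*Step 3: the martingales.* Stop them at the first time in the epoch at which some agent has $\tau_k>\gamma^{-1/4}$, or has a running sum $\sum\gamma\tau_k^2$ above $C+1$. Here $C$ is the constant in the first bound of Lemma III.3.

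By that lemma and the bound on $\mathbf E\tau_k^8$, stopping has probability $O_N(\gamma)$. By the Cauchy–Schwarz inequality, this event contributes $O_N(\gamma^{3/2})$ to the second moments of the martingale maxima.

Multiply the stopped martingale for $\mathcal J$ by $\sqrt{|\mathcal J|}$. By conditional independence, each coordinate has predictable quadratic variation at most $V=C\gamma$. Its increments are at most $D=O_N(\gamma^{3/4})$. Freedman's inequality [26] states that such a martingale reaches absolute value $x$ with probability at most $2\exp(-x^2/(2V+2Dx))$.

A union bound over the at most $CN$ scalar martingales, followed by integration, gives
$$\mathbf E\max_{\mathcal J}|\mathcal J|(M_p^{\mathcal J})^2\le C\gamma\ln(2N)+O_N(\gamma^{3/2}),$$
where $\mathcal J$ ranges over the sets $\mathcal J_i$ and the singletons. Thus $\mathbf E\,\tilde\varepsilon(p)^2\le C\sigma^2\gamma+O_N(\gamma^{3/2})$.

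The extra $2\beta$ in $\Omega_p$ adds at most $C\gamma^2L$ to (17). That inequality therefore yields
$$\frac1K\sum_{k<K}\mathbf E\Delta_k\le\frac C{K\gamma}+C\sigma^2\gamma+O_N(\gamma^{3/2})+C_0(1-\lambda)^2 .$$
Substituting $\gamma$ and taking $K$ large proves the theorem. ∎

## V. Conclusions

With two local changes to the actor, the method of [1] tolerates Byzantine agents and delays of order $1/\beta_k$ on robust networks, and its TD(1) guarantee becomes a full limit. On fixed networks it needs exactly the connectivity that iterative resilient consensus needs. The speedup is proved only for fixed synchronous networks with independent sampling, and we do not claim that its exponent in $K$ is optimal. Whether the speedup survives adversarial delays remains open.
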